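# Interval Data Classification from Few Replicates: Optimal Error Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately a large-margin classifier can be learned when each training example is seen only through $r$ noisy replicates. The features of an example are assumed independent and bounded, with unknown laws that may differ between examples. The means are assumed separable with margin $\gamma$, and error is measured at the means. The key idea is to use the replicates to correct the generating function of the Bernstein scheme. The uncertainty that remains is the intersection of a box with an $\ell_{1+1/r}$ ball. Given enough examples, a projected perceptron reaches error $\epsilon$ whenever the margin exceeds a constant multiple of the support function of this set. For features in $[-1,1]$, $\gamma\le1/40$ and at least polynomially many examples, a matching lower bound determines the exponent of the minimax error up to absolute constants. With unlimited examples, $\Theta(\gamma^{-1/2}\log(1/\epsilon))$ replicates are necessary and sufficient for small $\epsilon$, whereas averaging needs order $\gamma^{-2}$ at least. As the target weights spread over more features, the attainable error tends to zero with two replicates, but not with one. These gains require a sample size exponential in $(r\gamma^2)^{-1/3}$, and no method avoids this.

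## 1 Introduction

In micro-array and similar experiments a specimen is measured a few times, and the measurements disagree. Robust classifiers describe such a specimen by a box [2]. Bhadra, Saketha Nath, Ben-Tal and Bhattacharyya [1] also use its mean and the independence of its features. Through Bernstein bounds [3], they replace the box by its intersection with an ellipsoid, and argue that the smaller set should generalize better. Their guarantee takes the true mean and support as given, but in their synthetic and micro-array experiments both are estimated from replicates. This leaves a basic question: what generalization error do $r$ replicates permit, and which classifier attains it?

The closest earlier work is by Cesa-Bianchi, Shalev-Shwartz and Shamir [4]. They learn under unknown zero-mean noise with analytic convex losses, using a random, unbounded number of copies of each example. They also show that one copy is insufficient in general. For a population of coins tossed $r$ times each, optimal rates for estimating the distribution of the biases are given in [5, 6]. We are not aware of matching bounds for classification with a fixed number of replicates.

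This paper provides such bounds. Suppose that each example has $n\ge4d$ independent features in $[-1,1]$. Suppose also that the means are separated with margin $\gamma\le1/40$ by a vector with $\|\mathbf w^*\|_2\le1$ and $\|\mathbf w^*\|_\infty\le d^{-1/2}$. The case $d=1$ places no restriction on the weights. For $m\ge(n/\gamma)^C$ examples, the minimax error at the means lies between $ce^{-C\Phi}$ and $2e^{-c\Phi}$, where $c,C$ are absolute constants and

$$\Phi=\min\Big\{\log m,\ \ (r\gamma^2)^{1/4}(\log m)^{3/4},\ \ r\max\big(\rho^{1/2},\rho^{1+1/r}\big)\Big\},\qquad \rho=\gamma\,d^{\frac{r-1}{2(r+1)}}.\tag{1}$$

Behind this formula is a geometric fact. A box charges a classifier the $\ell_1$ norm of its weights, and the ellipsoid of [1] charges the $\ell_2$ norm. With $r$ replicates and independent features, the charge falls to the $\ell_{r+1}$ norm, and in general no further.

Several ideas are borrowed. Removing measurement bias from a loss is the corrected score method [7, 8], and feeding such estimates to online gradient descent [9] follows [4]. The square-root gain from Chebyshev extrapolation is classical [10]. Moment matching is used as in [5, 6], and a related trade-off between analytic continuation and variance appears in population recovery [11]. The new ingredients are a perceptron update whose bias lies in an $\ell_{1+1/r}$ ball, and a lower bound showing that this bias cannot be removed.

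Section 2 constructs the classifier and describes its geometry. Section 3 proves the lower bounds and (1), and Section 4 concludes.

## 2 Classifiers for Replicated Interval Data

Section 2.1 gives the classifier and its guarantee. Section 2.2 relates it to robust classification, and Section 2.3 treats test examples. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

### 2.1 Formulation using Corrected Bernstein Bounds

An *example* is a pair $(P,y)$, where $y=\pm1$ and $P$ is a product distribution on $\mathbb R^n$. Its mean $\mu$ satisfies $\|\mu\|_2\le R$, and feature $j$ lies in an unknown interval of length at most $l_j$. Write $\mathbf L=\mathrm{diag}(l_1,\dots,l_n)$ and $R_1=R+\|\mathbf l\|_2$. An offset can be included as a constant feature.

The learner receives $m$ independent examples from an unknown distribution. For each one it sees only $y$ and $r$ independent draws from $P$. We assume that some $\mathbf w^*$ satisfies

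$$\|\mathbf w^*\|_2\le1,\qquad y\,\mathbf w^{*\top}\mu\ge\gamma\quad\text{almost surely}.\tag{2}$$

The error of a classifier $h$ is $\mathbf{Err}(h)=Prob(h(\mu)\ne y)$. Put $p=r+1$ and $q=1+1/r$, which are conjugate exponents. For $\kappa>0$ define

$$\mathcal U_\kappa=\big\{\mathbf u:\|\mathbf u\|_\infty\le1,\ \|\mathbf u\|_q\le\min(\kappa^2,\kappa^{1/q})\big\},\qquad N_\kappa(\mathbf w)=\max_{\mathbf u\in\mathcal U_\kappa}\mathbf w^\top\mathbf L\mathbf u.\tag{3}$$

Note that $N_{a\kappa}\le a^2N_\kappa$ for $a\ge1$.

**Theorem 1.** *There are absolute constants $c,C$ with the following property. Let $0<\epsilon\le1/2$. Suppose that $\mathbf w^*$ satisfies (2), $\|\mathbf L\mathbf w^*\|_2\le\sigma$, and*

$$N_{\log(1/\epsilon)/r}(\mathbf w^*)\le c\gamma.\tag{4}$$

*Then an algorithm that knows $\gamma,\epsilon,\sigma,\mathbf L,R$ and receives*

$$m\ge\Big(\frac{nR_1}{\gamma\epsilon}\Big)^C\exp\bigg(C\Big(\frac{\sigma^2\log^4(1/\epsilon)}{r\gamma^2}\Big)^{1/3}\bigg)\tag{5}$$

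*examples returns $\hat{\mathbf w}$ with $\|\mathbf L\hat{\mathbf w}\|_2\le\sigma$ and $\mathbf E\big[Prob(y\,\hat{\mathbf w}^\top\mu\le\gamma/4)\big]\le\epsilon$. It makes at most $m$ steps. Each takes $\mathrm{poly}(n,r,R_1/\gamma,\log m)$ arithmetic operations and one projection onto an explicit convex set.*

*Proof.* Multiply each example by $y/\gamma$, so that $\gamma=1$ and $\mathbf w^{*\top}\mu\ge1$. Fix $B=2^{13}$, then a small constant $\eta$, and then a large constant $C_0$. Set

$$\Lambda=C_0\log(1/\epsilon),\quad\kappa=\Lambda/r,\quad A=B\Lambda^2,\quad t=\frac{\eta}{\min(\kappa,\kappa^2)},\quad\lambda_0=\frac{B\eta r}{t}.$$

With $c=\eta/C_0^2$ in (4), $\mathbf w^*$ belongs to the convex set

$$\mathcal W=\{\mathbf w:\|\mathbf w\|_2\le1,\ \|\mathbf L\mathbf w\|_2\le\sigma,\ N_\kappa(\mathbf w)\le\eta\}.$$

We begin with a single feature, whose replicates $x_1,\dots,x_r$ have average $\bar x$. Let $S_k(\mathbf x)$ be the average of the products $x_{i_1}\cdots x_{i_k}$ over all $k$-subsets, with $S_0=1$. Define

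$$\psi(a)=e^{a\bar x}\sum_{k=0}^r\frac{a^k}{k!}S_k(x_1-\bar x,\dots,x_r-\bar x).\tag{6}$$

For $r=2$ this is $e^{a\bar x}\big(1-a^2(x_1-x_2)^2/8\big)$.

**Lemma 1.** *Let the feature have mean $\mu$ and lie in an interval of length $l$. For all complex $a$,*

$$\mathbf E|e^{-a\mu}\psi(a)|^2\le\exp(C|a|^2l^2/r).$$

*For $|a|l\le r/(8e)$ we have $\mathbf E\psi(a)=e^{a\mu+\varphi(a)}$, where $\varphi$ is analytic, real on the real axis, and satisfies*

$$\varphi(0)=0,\qquad|\varphi'(a)|\le(l/r)\,(C|a|l/r)^r.$$

*Proof.* Shifting all replicates by $s$ multiplies $\psi(a)$ by $e^{as}$, so assume $\mu=0$. Let $H(a)=\sum_{k\le r}a^kS_k(\mathbf x)/k!$. The identity $S_k(\mathbf x+s\mathbf 1)=\sum_i\binom kis^{k-i}S_i(\mathbf x)$ shows that $\psi$ and $H$ agree up to order $a^r$. The coefficient of $a^k$ in $\psi$ has modulus at most $(2l)^k/k!$. Hence, with $\xi=2e|a|l/r$,

$$|\psi(a)-H(a)|\le2\xi^p\quad\text{when }\xi\le1/2.$$

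Since $\mathbf EH=1$, the function $\varphi=\log\mathbf E\psi$ satisfies $|\varphi|\le4\xi^p$ there. Cauchy's estimate on a disc of radius $|a|$ gives the bound on $\varphi'$.

The $S_k$ are orthogonal, $\mathbf ES_k^2\le l^{2k}/\binom rk$, and $k!\binom rk\ge(r/e)^k$. Thus $\mathbf E|H|^2\le\exp(e|a|^2l^2/r)$. Together with $2\xi^p\le2\xi^2$, this gives the second moment bound for $\xi\le1/2$. For $\xi>1/2$, use $|\psi(a)|\le e^{2l|a|}$. □

Now fix $\mathbf w\in\mathcal W$ and let $J=\{j:|w_j|l_j>t\}$. For $j\notin J$, let $\psi_j$ be (6) for feature $j$. For $j\in J$, let $\psi_j(a)=e^{a\bar x_j}$. Define a vector $\mathbf V(\lambda)$ by

$$V_j(\lambda)=e^{\lambda/2}\,\psi_j'(-\lambda w_j)\prod_{i\ne j}\psi_i(-\lambda w_i).\tag{7}$$

It estimates $e^{\lambda(1/2-\mathbf w^\top\mu)}\mu$. We combine different values of $\lambda$ through two linear functionals. For a power series $f=\sum f_k\lambda^k$ and $a>0$, put

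$$\Gamma_a[f]=\sum_k\frac{f_ka^k}{k!}=\frac1{2\pi}\int_{-\pi}^{\pi}e^{a/\lambda}f(\lambda)\,d\theta,\qquad\Omega_a[f]=\int_0^1\log(1/\tau)\,\Gamma_{\tau a}[f]\,d\tau.\tag{8}$$

Here $\lambda=se^{i\theta}$, for any radius $s$ within the disc of convergence. With $\mathcal I(x)=\sum_kx^k/k!^2$ and $\omega(x)=(\mathcal I(x)-1)/x$, we have $\Omega_a[e^{\lambda z}]=\omega(az)$.

We use standard facts about Bessel functions [12]. First, $\mathcal I(x^2)=I_0(2x)\sim e^{2x}/\sqrt{4\pi x}$ as $x\to\infty$. Second, $\mathcal I(-x^2)=J_0(2x)$ is less than $1$ for $x>0$ and tends to $0$. Third, $|\mathcal I^{(k)}|\le1/k!$ on the negative axis.

**Lemma 2.** *For real $x$ we have $\omega(x)\ge c/(1+|x|)$, and $\omega(x)\le2/|x|$ if $x<0$. If $f$ is analytic on $|\lambda|\le s$ and $z$ is real, then*

$$\big|\Omega_a[e^{\lambda z}f]\big|\le Ce^{a/s}\,\omega(az)\max_{|\lambda|=s}|f|.$$

*Proof.* The bounds on $\omega$ follow from the facts above. We claim that $|\omega^{(k)}(x)|\le C\omega(x)/k!$. For $x\ge0$ this follows by comparing Taylor coefficients. For $x<0$ and $k\ge1$,

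$$\omega^{(k)}(x)=\int_0^1\tau^k\mathcal I^{(k+1)}(\tau x)\,d\tau=\frac1x\Big(\mathcal I^{(k)}(x)-k\int_0^1\tau^{k-1}\mathcal I^{(k)}(\tau x)\,d\tau\Big),$$

so $|\omega^{(k)}(x)|\le\min(1,2/|x|)/k!$. Finally, $\Omega_a[e^{\lambda z}f]=\sum_kf_ka^k\omega^{(k)}(az)$ and $|f_k|\le s^{-k}\max|f|$. □

The update vector is

$$\mathbf U=\begin{cases}\Omega_A[\mathbf V]&\text{if }\kappa\le1,\\ \Omega_1[\mathbf V]+e^{-11\Lambda}\,\Gamma_A[\lambda^2\mathbf V]&\text{if }\kappa>1.\end{cases}\tag{9}$$

The next lemma shows that badly classified examples push strongly towards $\mathbf w^*$, while no example pushes far the other way.

**Lemma 3.** *For every $\mathbf w\in\mathcal W$ and every example, the expectation over the replicates satisfies*

$$\mathbf E\big[(\mathbf w^*-\mathbf w)^\top\mathbf U\big]\ge e^\Lambda\,1_{\{\mathbf w^\top\mu\le1/4\}}-4.$$

*Proof.* Let $u_j=\min\{1,(|w_j|l_j/t)^r\}$. We first show that

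$$\sum_j|w_j'|\,l_ju_j\le\eta/\min(1,\kappa^2)\qquad\text{for all }\mathbf w'\in\mathcal W.\tag{10}$$

If $\kappa\le1$, then $\|\mathbf L\mathbf w\|_p\le t$. So $J$ is empty and $\kappa^2\mathbf u\in\mathcal U_\kappa$. If $\kappa>1$, put $M=\|\mathbf u\|_q^q$ and note that $\sum_j|w_j|l_ju_j\ge tM$. Were $M>\kappa$, the vector $(\kappa/M)^{1/q}\mathbf u\in\mathcal U_\kappa$ would give $N_\kappa(\mathbf w)>t\kappa=\eta$. Hence $\mathbf u\in\mathcal U_\kappa$. Since $\mathcal U_\kappa$ is invariant under sign changes, (10) follows in both cases.

Condition on the replicates of the features in $J$. Let $\tilde\mu$ be $\mu$ with these coordinates replaced by their observed averages, and set

$$z=\tfrac12-\mathbf w^\top\tilde\mu,\qquad g=(\mathbf w^*-\mathbf w)^\top\tilde\mu.$$

By (10), the replacement changes the scores of $\mathbf w$ and $\mathbf w^*$ by at most $\eta$. Thus $g\ge z+1/3$, and $z\ge1/5$ whenever $\mathbf w^\top\mu\le1/4$. By independence and Lemma 1, for $|\lambda|\le\lambda_0$ the conditional expectation of $(\mathbf w^*-\mathbf w)^\top\mathbf V(\lambda)$ is $e^{\lambda z}f(\lambda)$, where

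$$f=e^{\varphi}(g+b),\qquad\varphi(\lambda)=\sum_{j\notin J}\varphi_j(-\lambda w_j),\qquad b(\lambda)=\sum_{j\notin J}(w_j^*-w_j)\,\varphi_j'(-\lambda w_j).$$

Lemma 1 and (10) give, on the same disc,

$$|\varphi'|,\ \tfrac12|b|\ \le\ \frac{\eta\,(CB\eta)^r}{r\min(1,\kappa^2)}.\tag{11}$$

Write $G=g-(|g|+1)/50$, which increases with $g$. If $z\ge-1/6$, then $G\ge1/10$. Otherwise $G\ge-2|z|$. By Lemma 2,

$$\omega(az)\,G\ge-4\qquad\text{for all }a\ge1.\tag{12}$$

*Case $\kappa\le1$.* Here $A/\lambda_0=r$. By (11), $|\varphi|\le B\eta(CB\eta)^r$ and $|b|\le2r(CB\eta)^r$. For small $\eta$, Lemma 2 applied to $f-g$ with $s=\lambda_0$ gives $\Omega_A[e^{\lambda z}f]\ge\omega(Az)G$. This is at least $-4$. For $z\ge1/5$ it is at least $\omega(A/5)/10\ge e^\Lambda$.

*Case $\kappa>1$.* Here $\lambda_0=B\Lambda$, $|\varphi'|\le\eta$, $|b|\le2\eta$ and $|\varphi|\le\Lambda$. Lemma 2 applied to $f-g$ with $s=1$ gives

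$$\Omega_1[e^{\lambda z}f]\ge\omega(z)\big(g-(|g|+1)/100\big).\tag{13}$$

It remains to study $T=\Gamma_A[\lambda^2e^{\lambda z}f]$. On the circle of radius $s$, the real part of $\lambda z+A/\lambda$ is $(sz+A/s)\cos\theta$.

If $z\le-1/B$, take $s=\sqrt{A/|z|}\le\lambda_0$, which gives $|T|\le(A/|z|)e^\Lambda(|g|+1)$. If $-1/B\le z\le8/B$, take $s=\lambda_0$, which gives $|T|\le\lambda_0^2e^{10\Lambda}(|g|+1)$. For large $C_0$, both bounds imply

$$e^{-11\Lambda}|T|\le\omega(z)(|g|+1)/100.$$

So (12) and (13) prove the lemma for $z\le8/B$.

Let $z>8/B$. The right side of (13) is then positive. By the intermediate value theorem there is $s\in(0,\lambda_0/2]$ with $z+\varphi'(s)=A/s^2$. Put $M=A/s\ge2\Lambda$. On the circle of radius $s$,

$$\lambda z+A/\lambda+\varphi(\lambda)=2M\cos\theta+\varphi(s)-s\varphi'(s)+Q(\theta),$$

where $Q$ is the remainder in the first-order expansion of $\varphi$ at $s$. Cauchy's estimate gives $|\varphi''|\le\eta/s$ on $|\lambda|\le s$. Since $s\le BM/4$, we get

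$$|Q|\le\eta s(1-\cos\theta)\le B\eta M(1-\cos\theta).$$

Let $\langle\cdot\rangle$ denote the average over $\theta\in[-\pi,\pi]$ with density proportional to $e^{2M\cos\theta}$. Then

$$T=s^2g\;e^{\varphi(s)-s\varphi'(s)}\,I_0(2M)\,\big\langle e^{Q}e^{2i\theta}(1+b/g)\big\rangle.$$

By convexity, $\langle|e^Q-1|\rangle\le B\eta\,\langle e^{M(1-\cos\theta)}\rangle\le CB\eta$. Also $\langle|\theta|\rangle\le C/\sqrt M$ and $|b/g|\le6\eta$. So the last average, which is real, is at least $1/2$.

Moreover $s^2g\ge A\ge2$ and $|\varphi(s)-s\varphi'(s)|\le\Lambda$. Hence $T\ge e^{-\Lambda}I_0(2M)>0$. If $z\ge1/5$, then $M^2\ge A/8$, so $M\ge32\Lambda$ and $e^{-11\Lambda}T\ge e^\Lambda$. □

Next we bound the second moment of $\mathbf U$. Put $\bar\sigma=\sigma/\sqrt r$, and from now on let $z=1/2-\mathbf w^\top\mu$. Apply Lemma 1 outside $J$ and Hoeffding's lemma on $J$, and use Cauchy's estimate with radius $1/R_1$ for $\psi_j'$. This gives, for all complex $\lambda$,

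$$\big(\mathbf E|V_j(\lambda)|^2\big)^{1/2}\le CR_1\,|e^{\lambda z}|\exp(C|\lambda|^2\bar\sigma^2).$$

Suppose that $z\le W$, where $W=1+2\bar\sigma\sqrt{\log m}$. Evaluate each $\Gamma_a$ with $a\le A$ on the circle of radius $\sqrt{a/\max(W,|z|)}$. On this circle $|e^{a/\lambda+\lambda z}|\le e^{2\sqrt{AW}}$. Therefore

$$\big(\mathbf E\|\mathbf U\|_2^2\big)^{1/2}\le C\sqrt n\,R_1A\exp\big(2\sqrt{AW}+CA\bar\sigma^2/W\big)\le m^{1/16}.\tag{14}$$

The last step holds because (5) makes $\log m$ at least a large multiple of $\Lambda+\log(nR_1)+(A\bar\sigma)^{2/3}$.

*The algorithm.* Assume that $m$ is even. From the replicate averages $\bar{\mathbf x}_i$ of the first $m/2$ examples, form

$$\mathcal K=\{\mathbf w\in\mathcal W:\mathbf w^\top\bar{\mathbf x}_i\ge-\bar\sigma\sqrt{\log m}\ \text{ for all }i\}.$$

Start at $\mathbf w_1=0$. For the $k$th remaining example, compute $\mathbf U$ at $\mathbf w_k$. Let $\hat{\mathbf U}_k=\mathbf U$ if $\|\mathbf U\|_2\le m^{1/4}$, and $\hat{\mathbf U}_k=0$ otherwise. Let $\mathbf w_{k+1}$ be the projection of $\mathbf w_k+m^{-3/4}\hat{\mathbf U}_k$ onto $\mathcal K$. Return a uniformly random one of $\mathbf w_1,\dots,\mathbf w_{m/2}$.

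*Analysis.* By Hoeffding's inequality, $\mathbf w^*\in\mathcal K$ with probability at least $1-1/m$. Halfspaces have VC dimension at most $n+1$. So by [13], with probability at least $1-1/m$, every halfspace containing none of the $\bar{\mathbf x}_i$ has probability at most $Cn\log m/m$.

An example with $z>W$ violates the constraint of $\mathcal K$ with probability at least $1/2$, again by Hoeffding's inequality. On these two events, therefore, every $\mathbf w\in\mathcal K$ has $Prob(z>W)\le\delta$, where $\delta=Cn\log m/m$.

Projection onto $\mathcal K$ does not increase the distance to $\mathbf w^*$. Expanding $\|\mathbf w_{k+1}-\mathbf w^*\|_2^2$ and summing over $k$ gives

$$\sum_k(\mathbf w^*-\mathbf w_k)^\top\hat{\mathbf U}_k\le m^{3/4}.$$

For an example with $z\le W$, (14) shows that truncation changes the expectation in Lemma 3 by at most $2m^{-1/8}$. Any other example contributes at least $-2m^{1/4}$. Hence

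$$\mathbf E\big[Prob(\hat{\mathbf w}^\top\mu\le1/4)\big]\le\frac2m+\delta+e^{-\Lambda}\big(4+2m^{-1/8}+2m^{1/4}\delta+2m^{-1/4}\big)\le6e^{-\Lambda}\le\epsilon.$$

The cost of a step is bounded in Appendix A. □

### 2.2 Geometric Interpretation of the Formulation

Conditions (2) and (4) imply that $\mathbf w^*$ has nonnegative margin on the whole set $\mu+c^{-1}\mathbf L\,\mathcal U_\kappa$, with $\kappa=\log(1/\epsilon)/r$. The support function of an intersection is an infimal convolution [14], so

$$N_\kappa(\mathbf w)=\min_{\mathbf z}\Big\{\|\mathbf z\|_1+\min(\kappa^2,\kappa^{1/q})\,\|\mathbf L\mathbf w-\mathbf z\|_{r+1}\Big\}.$$

In particular, projection onto $\mathcal K$ is a conic program.

For $r=1$ and $\kappa\ge1$, the set $\mathcal U_\kappa$ is a box intersected with a Euclidean ball of radius $\sqrt{\log(1/\epsilon)}$. Up to constants, this is the set used in [1] when the means are at the centres of the intervals. It is also the set that governs the tails of Rademacher sums [15]. In [1] it contains the likely values of a noisy point. Here it describes what the replicates leave unresolved about the mean.

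Each further replicate raises the exponent of the norm by one. For example, take $\mathbf L=\mathbf I$, $\kappa=1$, and $d$ weights equal to $d^{-1/2}$. The box alone demands margin $\sqrt d$. For $r=1,2,3$, the value of $N_\kappa$ is $1$, $d^{-1/6}$ and $d^{-1/4}$.

### 2.3 Classification with Uncertain Examples

If a test example is given by its mean, the label $\mathrm{sign}(\hat{\mathbf w}^\top\mu)$ has expected error at most $\epsilon$. If it is given by $r'$ replicates, use their average. By Hoeffding's inequality the error is then at most $\epsilon+\exp(-r'\gamma^2/(8\sigma^2))$. The savings in replicates proved here concern training only.

For $r\le3$, the minimum, mean and maximum of a feature determine its replicates up to order. Since (6) is symmetric, the algorithm then needs only the empirical means and boxes used in [1].

## 3 Lower Bounds and Comparisons

The bounds in this section hold for all learners, including randomized ones that return nonlinear classifiers. They rest on the following reduction. A *prior* means a finitely supported law on product distributions.

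**Lemma 4.** *Let $\pi_0,\pi_1$ be priors. Suppose that $\mathbf v^\top\mu\ge\gamma$ always holds under $\pi_0$, and that $\mathbf v^\top\mu\le-\gamma$ has probability at least $\beta$ under $\pi_1$. Suppose that the two laws of the $r$ replicates are within $1/(4m)$ in total variation. Then there are two distributions of examples in twice the dimension, with margin $\gamma$ for $(\mathbf v,0)$ and $(0,\mathbf v)$ respectively, such that every learner has expected error at least $\beta/32$ on one of them.*

*Proof.* Let $\nu$ be $\pi_1$ conditioned on $\mathbf v^\top\mu\le-\gamma$, and let $\check\nu$ be its image under negation of all features. Put $\pi_i'=(\pi_i+\check\nu)/2$. In the first distribution, draw the two halves of the example from $\pi_0'\otimes\pi_1'$. In the second, use $\pi_1'\otimes\pi_0'$. In both, multiply all features by an independent uniform label $y$. The margins are as claimed, and the two training samples are within $1/4$ in total variation.

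The first distribution dominates $\beta/8$ times $\check\nu\otimes\nu$ with label $+1$. The second dominates $\beta/8$ times the same law with label $-1$. So the two errors of any classifier sum to at least $\beta/8$. The two expected errors of a learner therefore sum to at least $3\beta/32$. □

Our priors are built from coins. A *state* consists of biases $t_1,\dots,t_d\in[0,1]$ and a *score* $S\in[-d,d]$. An *observation* reveals $r$ tosses of each coin and the exact value of $S-\sum_jt_j$. Given $D>0$, call a state *good* if $S\ge0$ and *bad* if $S\le-D$.

We recall Chebyshev extrapolation. Let $\delta,W>0$, and let $z_0,\dots,z_k$ be the Chebyshev extremal points of $[0,W]$. Every polynomial $Q$ of degree at most $k$ satisfies

$$Q(-\delta)=\sum_ic_iQ(z_i),\qquad\sum_i|c_i|=T_k(1+2\delta/W)\le e^{2k\sqrt{\delta/W}},\tag{15}$$

where the $c_i$ are the Lagrange coefficients. Separating them by sign gives probability laws $\nu_0$ on $[0,W]$ and $\nu_1$ on $\{-\delta\}\cup[0,W]$. These have the same first $k$ moments, and $\nu_1(\{-\delta\})\ge e^{-2k\sqrt{\delta/W}}$.

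The *common-bias priors* on $d'\le d$ coins are defined for $\delta=2D/d'\le1$ and $W\le1$. Draw $z$ from $\nu_0$ or $\nu_1$. Give $d'$ coins the bias $(1+z)/2$ and the others bias $0$, and set $S=d'z/2$. Then $S-\sum_jt_j$ is constant, so an observation amounts to $rd'$ tosses of one coin.

The next lemma is the source of the $\ell_{r+1}$ norm. It is proved in Appendix B.

**Lemma 5.** *Let $0<D\le d/2$ and $\rho_0=Dd^{-1/p}$. There are finitely supported laws $\pi_0,\pi_1$ on states that give identical laws of the observation, such that $\pi_0$ is supported on good states and*

$$\pi_1(\text{bad})\ge c\exp\big(-Cr\max(\rho_0^{1/2},\rho_0^q)\big).$$

### 3.1 Comparison of Margin

For $\epsilon\le(2n)^{-Cr}$, the following theorem shows that condition (4) is necessary up to a constant, whatever the weights. Dividing a target and its margin by the norm of the target restores the normalization in (2).

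**Theorem 2.** *Let $\mathbf v\in\mathbb R^n$, $\kappa\ge\log(2n)$ and $N_\kappa(\mathbf v)\ge8\gamma$. Take two groups of features, each consisting of $n$ features with interval lengths at most $l_1,\dots,l_n$ and one exact feature. There are two distributions of examples, with margin $\gamma$ for $(\mathbf v,1,0,0)$ and $(0,0,\mathbf v,1)$ respectively, such that for every $m$ every learner has expected error at least $e^{-Cr\kappa}$ on one of them.*

*Proof.* After changing signs and reordering, the numbers $a_j=v_jl_j$ are nonnegative and nonincreasing. So is some maximizer $\mathbf u$ in (3). For $0\le i\le\log_2n$, let block $i$ consist of the $d_i=\lceil2^{i-1}\rceil$ indices in $(2^{i-1},2^i]$. Put $D_i=d_iu_{2^i}/2$. Then

$$\sum_ia_{2^i}D_i\ge\tfrac14N_\kappa(\mathbf v)\ge2\gamma,\qquad\sum_i\big(D_id_i^{-1/p}\big)^q\le\sum_id_iu_{2^i}^q\le\kappa.$$

Apply Lemma 5 independently to each block with $a_{2^i}D_i>0$, and call its score $S_i$. Let feature $j$ of such a block be $a_{2^i}/v_j$ times its coin, so that its range is at most $l_j$. Set all other noisy features to zero. Let the exact feature be

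$$\gamma+\sum_ia_{2^i}\Big(S_i-\sum_{j\in\text{block }i}t_j\Big).$$

The two product priors give identical laws of the replicates. The inner product of the mean with $(\mathbf v,1)$ is $\gamma+\sum_ia_{2^i}S_i$. Under the first prior this is at least $\gamma$. Under the second it is at most $-\gamma$ when all blocks are bad, which has probability at least $e^{-Cr(\log(2n)+\kappa)}$. Now apply Lemma 4. □

### 3.2 Comparison of Generalization Error

Consider all distributions of examples with features in $[-1,1]$ that satisfy (2) for some $\mathbf w^*$ with $\|\mathbf w^*\|_\infty\le d^{-1/2}$. Let $\mathbf{Err}^*$ be the infimum, over learners, of the worst expected error on this class.

**Theorem 3.** *Let $r,d\ge1$ be integers, $n\ge4d$ and $0<\gamma\le1/40$, and let $\Phi$ be given by (1). Then*

$$\mathbf{Err}^*\ge ce^{-C\Phi}\quad\text{for all }m\ge2,\qquad\mathbf{Err}^*\le2e^{-c\Phi}\quad\text{for all }m\ge(n/\gamma)^C.$$

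*The algorithm of Theorem 1 attains the upper bound.*

*Proof.* For the upper bound take $l_j=2$, $\sigma=2$ and $R=\sqrt n$. Since $\|\mathbf w^*\|_p^p\le d^{-(r-1)/2}$, we have

$$N_\kappa(\mathbf w^*)\le2\min(\kappa^2,\kappa^{1/q})\,\gamma/\rho.$$

Put $\epsilon=e^{-c\Phi}$ with $c$ small. If $\epsilon>1/2$ there is nothing to prove. Otherwise the third term of $\Phi$ gives (4), and the first two give (5).

For the lower bound let $D=\gamma\sqrt{32d}\le d/2$. Represent a state by $2d$ features. The first $d$ are the coins multiplied by $1/2$. The other $d$ are exact, and all equal $(S+D/2-\sum_jt_j)/(2d)$. All features lie in $[-1,1]$. For $\mathbf v=(2d)^{-1/2}\mathbf 1$,

$$\mathbf v^\top\mu=\gamma+S/\sqrt{8d}.$$

This is at least $\gamma$ on good states and at most $-\gamma$ on bad ones. By Lemma 4, it suffices to give a pair of priors for each term of $\Phi$.

*First term.* Let $\pi_0$ be a single good state. Obtain $\pi_1$ by moving mass $1/(4m)$ to a bad state.

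*Second term.* Use the common-bias priors with

$$d'=d,\qquad M=rd,\qquad k=\min(M,\lceil\log_2(4m)\rceil),\qquad W^2=k/(4eM).$$

Here $M\delta^2=128r\gamma^2$ and $4e\delta^2<1$. If $\delta>W$, then $k<4eM\delta^2<M$. In that case $\log m\le Cr\gamma^2$, and the first term already gives the bound.

So let $\delta\le W$. Relative to fair signs $x_1,\dots,x_M$, the tosses have density $\prod_i(1+zx_i)$. Expand this product, and use moment matching and the Cauchy–Schwarz inequality. The total variation distance is at most

$$\Big(\sum_{k<j\le M}\tbinom MjW^{2j}\Big)^{1/2}.$$

This is zero if $k=M$, and otherwise at most $2^{-k}\le1/(4m)$. The bad mass is at least

$$e^{-2k\sqrt{\delta/W}}\ge\exp\big(-C(r\gamma^2)^{1/4}(\log m)^{3/4}\big).$$

*Third term.* Apply Lemma 5, in which $\rho_0=\sqrt{32}\,\rho$. □

Three consequences hold in the setting of Theorem 3.

- With unlimited examples and $d=1$, the exponent has order $r\sqrt\gamma$. So for $\epsilon$ below an absolute constant, $\Theta(\gamma^{-1/2}\log(1/\epsilon))$ replicates are necessary and sufficient.
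- With $r=1$, the error exceeds an absolute constant for all $m$ and $d$. With $r=2$, $d\ge\gamma^{-6}$ and unlimited examples, the exponent has order $\gamma^{3/2}d^{1/4}$.
- Error below a small absolute constant requires $\log m\ge c(r\gamma^2)^{-1/3}$.

The gains are not available to methods that first average the replicates, such as the baseline **IC-M** of [1].

**Proposition 1.** *In the setting of Theorem 3, let $r\le1/(512\gamma^2)$. For every $m$, every learner that sees only labels and replicate averages has worst-case expected error at least $c$.*

*Proof.* Let $\pi_0$ be the state with $S=0$ and all $t_j=1/2$, represented as above. Let $\pi_1$ draw the average of $r$ replicates from $\pi_0$ and use it as a noise-free example. The averages have the same law under both priors.

Under $\pi_1$, the quantity $\mathbf v^\top\mu-\gamma$ is a Rademacher sum with standard deviation $(32r)^{-1/2}\ge4\gamma$. By symmetry and the Paley–Zygmund inequality, it is at most $-2\gamma$ with probability at least $3/32$. The proof of Lemma 4 applies unchanged to averages. □

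## 4 Conclusions

For independent bounded features and separable means, this paper determines the exponent of the best error attainable from a fixed number of replicates, under the conditions of Theorem 3. The optimal classifier corrects the Bernstein generating function, and its residual uncertainty is a box intersected with an $\ell_{1+1/r}$ ball. The large sample it needs when $r\gamma^2$ is small is forced by the lower bound.

The constants have not been optimized, and no experiments are reported. Necessity of (4) for every weight vector is proved only for $\epsilon\le(2n)^{-Cr}$. For larger $\epsilon$, optimality is proved in the minimax sense of Theorem 3. Non-separable means are not treated.

## A Computation of the Update

Use the normalization $\gamma=1$. The coefficient of $\lambda^k$ in $V_j$ has modulus at most $(CR_1)^{k+1}/k!$. By (8), truncating the series in (9) at degree $C(\sqrt{AR_1}+\log m)$ changes $\mathbf U$ by at most $1/m$ in norm. The slack in the final estimate of Theorem 1 absorbs this change. The required coefficients are obtained by multiplying truncated power series, which takes $\mathrm{poly}(n,r,R_1,\log m)$ operations.

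## B Proof of Lemma 5

Let $C_1$ be a large absolute constant, chosen last.

**Few coins.** Suppose that $d\le C_1^p\max(1,D)$. Use the common-bias priors with $d'=\lceil2D\rceil$, $k=rd'$ and $W=1$. The laws of the observation agree exactly, and the bad mass is at least $\exp(-Cr\max(\sqrt D,D))$. If $D\le1$, then $D\le C_1\rho_0$. If $D>1$, then $\rho_0^q=D(D/d)^{1/r}\ge D/C_1^2$. The lemma follows in both cases.

**Duality.** From now on $d>C_1^p\max(1,D)$. Restrict attention to the finitely many states used below and their images under permutations of the coins. Maximizing $\pi_1(\text{bad})$ is a linear program. By duality, it suffices to prove the following.

*Claim.* Let $F$ be the expectation of a function of the observation, viewed as a function of the state. Suppose that $F\ge0$ on all these states and $F\le1$ on the good ones. Then some bad state has $F\le C\exp\big(Cr\max(\rho_0^{1/2},\rho_0^q)\big)$.

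By averaging over permutations, assume that $F$ is symmetric in the coins. When $S-\sum_jt_j$ is held fixed, $F$ is a polynomial of degree at most $r$ in each bias.

**Step 1: an average bound at negative scores.** Set

$$W=\max(D,d^{1/p}),\quad T=\lceil3pW\rceil,\quad H=\lfloor d/(20p)\rfloor,\quad K=\big\lceil C_2\,p\,(W^p/d)^{1/r}\big\rceil.$$

We have $W/d\le C_1^{-r}$ and $W^p/d=\max(1,\rho_0^p)$. Choosing first $C_2$ and then $C_1$ large gives

$$2p\le K\le T,\qquad2^{p+2}\,\frac TH\le(2e)^{-p}\Big(\frac K{3T}\Big)^r.\tag{16}$$

In particular $T/H\le1/2$.

Fix $S_0\in[0,1/p)$, and fix the biases of a reserve of at most $d/4$ coins. For an integer $s$ and a vector $\mathbf k=(k_1,\dots,k_p)$, consider the state with score $S_0+s/p$ in which $k_i$ further coins have bias $i/p$ and the rest have bias $0$. It is good exactly when $s\ge0$. Write $F(s,\mathbf k)$ for its value.

Moving one spare coin through the biases $0,1/p,\dots,1$ gives

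$$\sum_{i=0}^p(-1)^i\tbinom piF(s+i,\mathbf k+\mathbf e_i)=0,\tag{17}$$

where $\mathbf e_1,\dots,\mathbf e_p$ are the unit vectors and $\mathbf e_0=0$. We test (17) against a function of finite support. Define

$$b(\mathbf k)=\max_i|k_i-4H|/H,\qquad x=s+3T-Tb(\mathbf k),\qquad\zeta(x)=\max(x,0)^K.$$

Let $\chi(s)$ be the probability that a sum of $p$ independent uniform variables on $[0,T/p]$ exceeds $s$. Then $\chi=1$ for $s\le0$, $\chi=0$ for $s\ge T$, and $|\chi^{(j)}|\le(2p/T)^j$ for $j\le p$.

Put $\Psi(s,\mathbf k)=\chi(s)\zeta(x)$. It vanishes unless $-3T<s<T$ and $0<k_i<8H$ for all $i$, so only valid states occur. Multiplying (17) by $\Psi$ and summing gives

$$\sum_{s,\mathbf k}F(s,\mathbf k)\,\nu(s,\mathbf k)=0,\qquad\nu(s,\mathbf k)=\sum_{i=0}^p(-1)^i\tbinom pi\Psi(s-i,\mathbf k-\mathbf e_i).\tag{18}$$

We show that $\nu\ge0$ for $s<0$. Let $\nabla$ be the backward difference with step $1$. Replacing $\mathbf k$ by $\mathbf k-\mathbf e_i$ changes $x$ by at most $T/H\le1/2$, and the term $i=0$ is unaffected. Hence

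$$|\nu-\nabla^p\zeta(x)|\le2^p(T/H)\,\zeta'(x-\tfrac12).$$

If $x\le0$, then $\nu=0$. If $x>0$, put $\alpha=\min(1,K/x)$, so that $\alpha\ge K/(3T)$. Direct differentiation and convexity give $\zeta'(x-\frac12)\le2\alpha\zeta(x)$.

Also $\nabla^p\zeta(x)=\mathbf E\,\zeta^{(p)}(x-\xi_1-\dots-\xi_p)$, with $\xi_i$ independent and uniform on $[0,1]$. Restrict to the event that all $\xi_i\le\min(1,x/K)$, and use $(1-p/K)^{K-p}\ge e^{-p}$. This gives $\nabla^p\zeta(x)\ge(2e)^{-p}\alpha^p\zeta(x)$. By (16),

$$\nu\ge\tfrac12(2e)^{-p}\big(K/(3T)\big)^p\zeta(x)\qquad(s<0).\tag{19}$$

For $s\ge0$, the support of $\nu$ has at most $2T(8H+1)^p$ points, and $x\le5T$ on it. Leibniz's rule bounds the $p$th difference of $\Psi$ in $s$ by $(2K/T)^p(5T)^K$. By (16), the shifts in $\mathbf k$ add at most $(K/T)^p(5T)^K$.

Let $\bar F(s)$ be the average of $F(s,\cdot)$ over the box $\mathcal B=\{b\le1\}$, which has $(2H+1)^p$ points. On $\mathcal B$ we have $x\ge T$ whenever $s\ge-T$. Since $F\ge0$ everywhere and $F\le1$ for $s\ge0$, (18) and (19) yield

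$$\sum_{s=-T}^{-1}\bar F(s)\le Te^{CK}.\tag{20}$$

Take $S_0=0$. At least half of these values of $s$ give bad states, so some bad state has $F\le2e^{CK}$. For any fixed constant $c_1>0$, this proves the claim when $\rho_0\ge c_1$.

**Step 2: small $\rho_0$.** Let $\rho_0<c_1\le1$, with $c_1$ chosen below. Now $W=d^{1/p}$ and $K\le Cp$. Put $W'=c_1W$, which exceeds $D$ and is at least $1$ once $C_1\ge1/c_1$.

Let $Z$ consist of $-D$ and the $r+1$ Chebyshev extremal points of $[0,W']$. Let $\mathcal A$ be the set of points of $[0,1)$ congruent modulo $1/p$ to a point of $Z$. Then $|\mathcal A|\le p(p+1)$.

We randomize the coins. For each $a\in\mathcal A$, independently put into the reserve a uniform number of coins with bias $a$, between $1$ and $H'=\lfloor d/(4p(p+1))\rfloor$. Independently draw $\mathbf k$ with probability $\varpi(\mathbf k)$ proportional to $\max(1-b(\mathbf k),0)$. Let $G(S)$ be the expectation of $F$ at score $S$.

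Let $Q(z)$ be the same expectation at score $z$, with one spare coin given bias $z$. Since $S-\sum_jt_j$ does not depend on $z$, the function $Q$ is a polynomial of degree at most $r$. For $a\in\mathcal A$ the states are good, and the extra coin changes the law of the reserve by $1/H'$ in total variation. Hence

$$|G(a)-Q(a)|\le1/H'\le C^p/d\qquad(a\in\mathcal A).\tag{21}$$

The normalizing sum of $\varpi$ is at least $\frac12H^p$. Therefore

$$|\varpi(\mathbf k)-\varpi(\mathbf k-\mathbf e_i)|\le\frac{C^p}{H}\,\frac{1_{\mathcal B}(\mathbf k)}{|\mathcal B|}.$$

Fix a residue class $S_0+\mathbb Z/p$ that meets $Z$. Average (17) over $\mathbf k$ and the reserve, and apply (20). The $p$th differences of $G$ along this class then satisfy

$$\sum_{|s|\le T}\Big|\sum_{i=0}^p(-1)^i\tbinom piG\big(S_0+\tfrac{s+i}p\big)\Big|\le\frac{C^pT}{H}\le\frac{C^pW}{d}.\tag{22}$$

The $p$th differences of $Q$ vanish, and (21) controls $G-Q$ at the $p$ consecutive points $s=0,\dots,r$. Newton's formula recovers $G-Q$ at any $s$ from its differences of order at most $r$ at $0$ and from its $p$th differences. The coefficients have modulus at most $\binom{|s|+r}{r}$. Points of $Z$ have $|s|\le pW'+1$, so there this binomial coefficient is at most $(CW')^r$. By (21) and (22),

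$$|G-Q|\le C^pW'^{\,r}W/d=C^pc_1^r\qquad\text{on }Z.$$

The constant $C$ does not depend on $c_1$ or $C_1$. Choose $c_1$ so that this bound is at most $1$ for every $r\ge1$.

Then $|Q|\le2$ at the Chebyshev points, because $0\le G\le1$ there. By (15),

$$G(-D)\le1+2e^{2r\sqrt{D/W'}}\le3\exp\big(2r\sqrt{\rho_0/c_1}\big).$$

Since $G(-D)$ is an average of $F$ over bad states, the claim follows. □

## References

1. S. Bhadra, J. Saketha Nath, A. Ben-Tal, and C. Bhattacharyya. Interval Data Classification under Partial Information: A Chance-Constraint Approach. In *PAKDD*, 2009.
2. L. El Ghaoui, G. R. G. Lanckriet, and G. Natsoulis. Robust Classification with Interval Data. Technical Report UCB/CSD-03-1279, University of California, Berkeley, 2003.
3. A. Nemirovski and A. Shapiro. Convex Approximations of Chance Constrained Programs. *SIAM Journal on Optimization*, 17(4):969–996, 2006.
4. N. Cesa-Bianchi, S. Shalev-Shwartz, and O. Shamir. Online Learning of Noisy Data with Kernels. In *COLT*, 2010. arXiv:1005.2296.
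5. K. Tian, W. Kong, and G. Valiant. Learning Populations of Parameters. In *NIPS*, 2017.
6. R. K. Vinayak, W. Kong, G. Valiant, and S. M. Kakade. Maximum Likelihood Estimation for Learning Populations of Parameters. In *ICML*, 2019. arXiv:1902.04553.
7. L. A. Stefanski. Unbiased Estimation of a Nonlinear Function of a Normal Mean with Application to Measurement Error Models. *Communications in Statistics: Theory and Methods*, 18:4335–4358, 1989.
8. T. Nakamura. Corrected Score Function for Errors-in-Variables Models. *Biometrika*, 77:127–137, 1990.
9. M. Zinkevich. Online Convex Programming and Generalized Infinitesimal Gradient Ascent. In *ICML*, 2003.
10. N. Linial and N. Nisan. Approximate Inclusion-Exclusion. *Combinatorica*, 10:349–365, 1990.
11. Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample Complexity of Population Recovery. In *COLT*, 2017.
12. G. N. Watson. *A Treatise on the Theory of Bessel Functions*. Cambridge University Press, second edition, 1944.
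13. A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik-Chervonenkis Dimension. *Journal of the ACM*, 36:929–965, 1989.
14. R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
15. S. J. Montgomery-Smith. The Distribution of Rademacher Sums. *Proceedings of the American Mathematical Society*, 109:517–522, 1990.
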